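# Towards a Complete Description of Perfect Prompts: Existence, Length, and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt is perfect for a dataset if it makes a frozen transformer answer every query correctly. Earlier work shows that deciding whether such a prompt exists is NP-hard when the transformer is part of the input. We fix the transformer and determine exactly what its family of solvable datasets can be. For datasets over a fixed task alphabet, a nonempty family arises from a transformer with rational weights if and only if it is recursively enumerable, its members are consistent, and it is closed under taking subsets and deleting a common prefix of the queries. It arises with polynomial prompt length and polynomially many bits of precision if and only if it is also in NP. With real weights, enumerability is dropped and NP becomes NP/poly. All these families are obtained by varying one weight of one softmax transformer, which has three layers, one head per layer, and no positional encoding. Two layers do not suffice, whatever the width and the number of heads.

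## 1 Introduction

Prompting is now the usual way to adapt a large language model to a task (Brown et al., 2020). The paper *Towards a Theoretical Understanding of Prompt Engineering*, cited below as TUPE, isolated the underlying decision problem. Given a symbol set $\Gamma$, a dataset $S$ and a transformer $\mathcal F$, the problem $\mathrm{PPP}(\Gamma,S,\mathcal F)$ asks whether some prompt $\mathcal P$ makes $\mathcal F$ output $y$ on $\mathcal P\oplus x$ for every $(x,y)\in S$.

The main theorem of TUPE (Theorem 4.1 there) states that PPP is NP-complete. Its reduction builds a new symbol set and a new transformer for every formula, and its argument for membership in NP does not bound the length of the prompt. Yu et al. (2026) treat prompts of polynomial length, again with the transformer as part of the input. A user, however, faces one model and many tasks. We therefore study the family $\mathrm{Yes}(\mathcal F)$ of datasets that have a perfect prompt for a fixed $\mathcal F$. Datasets are written in a task alphabet $\Sigma\subseteq\Gamma$, and prompts may use all of $\Gamma$.

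**Question 1. Existence.** Which families of datasets have the form $\mathrm{Yes}(\mathcal F)$?

**Question 2. Length.** Which of them can be obtained with short prompts?

**Question 3. Depth.** How many layers are needed to obtain them?

Call a nonempty family *admissible* if no member gives two labels to one query, and the family is closed under taking subsets and under deleting a common prefix of all queries. These conditions are necessary for any next-token predictor. Our first result says that transformers obey no other condition.

**Theorem 1.1** (Informal). *The families $\mathrm{Yes}(\mathcal F)$ are exactly the admissible families. For rational weights, they are exactly the recursively enumerable admissible families. All of them arise from one transformer by changing a single weight.*

The second result identifies the price of a prompt.

**Theorem 1.2** (Informal). *Prompt length and precision together are polynomially equivalent to nondeterministic time. In particular, polynomial prompts give exactly the admissible families in NP for rational weights, and exactly those in NP/poly for real weights.*

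A completeness theorem says that each NP problem can be translated into a prompting problem. Theorem 1.2 says that each admissible NP property of datasets *is* the prompting problem of a fixed transformer, with no translation of the input. In this sense prompts capture NP, as existential second-order logic does (Fagin, 1974).

**Theorem 1.3** (Informal). *Three layers with one head each suffice for both theorems. Two layers with any number of heads do not.*

Our contributions are the following.

- We give a necessary and sufficient condition on the family of datasets that have perfect prompts.
- We match prompt cost with nondeterministic time. As a consequence, every nontrivial recursively enumerable problem is polynomial-time equivalent to prompting a fixed transformer. This strengthens the hardness half of the theorem of TUPE and shows that its membership half fails without a length bound.
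- We determine the least depth at which these results hold.

## 2 Related Work

**Complexity of prompting.** TUPE and Yu et al. (2026) are the closest works, and we use the model of TUPE. Yu et al. also prove that hard prompts are incomplete at a prescribed cross-entropy loss. This is compatible with our results, which concern the largest logit.

Sälzer et al. (2026) show that every recursively enumerable permutation-invariant language is a projection of the language of an unmasked softmax transformer, so that emptiness is undecidable. Yang et al. (2026) prove undecidability of emptiness for C-RASP and the corresponding causal transformers. Undecidability in nearby models is thus known. Both proofs use Hilbert's tenth problem and concern the acceptance of a single word. Here one prompt must act correctly on many order-sensitive queries, must fail on every dataset outside the prescribed family, and must have length polynomial in the verification time.

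**Expressive power of prompts.** Wang et al. (2023) and Petrov et al. (2024) prove approximation theorems for soft prompts. Qiu et al. (2025) construct one transformer that computes any computable function from a suitable prompt, using chain of thought. These results say that suitable prompts exist. We also prescribe when they do not exist, and we use one forward pass.

**Techniques.** Reading counters from the frequencies of transition symbols follows Jiang et al. (2025), and gating by a ReLU appears in Sälzer et al. (2026). Storing advice in a real weight is due to Siegelmann and Sontag (1994). Dooley et al. (2026) use a real weight to make a transformer recognize an undecidable language. We pack linear equations into one as in Karp (1972), and we use Chinese remainder fractions as in Davida and Litow (1991) and Hesse et al. (2002). Our depth bound treats part of the input as parameters, as in the split VC dimension method (Kozachinskiy et al., 2025; Dooley et al., 2026).

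## 3 Prerequisite

**Data.** Fix a finite task alphabet $\Sigma\supseteq\{0,1\}$. We write $\Sigma^+$ for the nonempty sentences over $\Sigma$, $\oplus$ for concatenation, and $\mathrm{len}$ for length. A *dataset* is a finite set $S\subset\Sigma^+\times\Sigma$. Its size is $\|S\|=2+\sum_{(x,y)\in S}(\mathrm{len}(x)+1)$. For $u\in\Sigma^*$, let $u\oplus S=\{(u\oplus x,y):(x,y)\in S\}$.

**Autoregressive transformer.** A transformer over a finite set $\Gamma\supseteq\Sigma$ embeds each symbol as a row in $\mathbb R^d$, without positional encoding. A hidden layer sends a matrix $X$ to $X'+\mathrm{FNN}(X')$, where $X'=X+\mathrm{ATT}(X)$ and
$$\mathrm{ATT}(X)=\sum_{i}\mathrm{softmax}(XW_Q^iW_K^iX^\top+M)\,XW_V^i,\qquad \mathrm{FNN}(X)=\mathrm{Relu}(XW_1+b)W_2 .$$
The sum runs over heads, and $M$ is the causal mask. An affine map of the last row of the last layer gives the logits $\mathcal F(w)\in\mathbb R^\Gamma$. We call $\mathcal F$ *rational* if all its parameters are rational.

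**Perfect prompt.** The *margin* of $y$ on $w$ is $\mathcal F(w)_y-\max_{\gamma\ne y}\mathcal F(w)_\gamma$.

**Definition 3.1.** A prompt $\mathcal P\in\Gamma^*$ is *perfect* for $S$ if $y$ has positive margin on $\mathcal P\oplus x$ for every $(x,y)\in S$. The family of datasets with a perfect prompt is $\mathrm{Yes}(\mathcal F)$. For $S\in\mathrm{Yes}(\mathcal F)$, let $\mathrm{cost}_{\mathcal F}(S)$ be the least integer $k\ge1$ such that some prompt of length at most $k$ makes all these margins at least $2^{-k}$.

The cost bounds both the length of the prompt and the precision needed to read the answers. We count a tie as an error. Our constructions have no ties on prompted queries, so they work under any tie-breaking rule.

**Verifier.** A *verifier* $(\mathcal M,\alpha)$ is a nondeterministic Turing machine $\mathcal M$ with an extra read-only tape containing an infinite advice string $\alpha=\alpha_1\alpha_2\cdots$ of bits. For an accepted dataset $S$, let $\mathrm{time}(S)$ be the length of a shortest accepting computation. The verifier is *uniform* if $\alpha$ is the zero string. Every family has a verifier, since $\alpha$ can be its characteristic sequence. A family has a uniform verifier exactly when it is recursively enumerable (r.e.).

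## 4 Existence Conditions and Computational Complexity

We state the results with their proof ideas here. The full proofs are in Appendices A–D.

### 4.1 A necessary and sufficient condition

**Definition 4.1.** A nonempty family $\mathcal D$ of datasets is *admissible* if:

1. every $S\in\mathcal D$ is consistent, that is, $(x,y),(x,y')\in S$ implies $y=y'$;
2. $S'\subseteq S\in\mathcal D$ implies $S'\in\mathcal D$;
3. for every dataset $S$ and $u\in\Sigma^*$, $u\oplus S\in\mathcal D$ implies $S\in\mathcal D$.

**Theorem 4.2.** *There are a symbol set $\Gamma\supseteq\Sigma$ and a transformer $\mathcal F_\theta$ over $\Gamma$, with three layers and one head per layer, whose parameters are fixed integers except for one entry $\theta$, such that the following are equivalent for every family $\mathcal D$.*

1. *$\mathcal D=\mathrm{Yes}(\mathcal F)$ for some transformer $\mathcal F$, of any size and over any symbol set containing $\Sigma$.*
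2. *$\mathcal D$ is admissible.*
3. *$\mathcal D=\mathrm{Yes}(\mathcal F_\theta)$ for some $\theta\in[0,1]$.*

*They remain equivalent if $\mathcal F$ is required to be rational in (1), $\mathcal D$ to be r.e. in (2), and $\theta$ to be rational in (3).*

**Proof Idea.** A working prompt is a run of a counter machine. The run supplies a lookup table for a dataset, together with a certificate that this dataset belongs to $\mathcal D$. The first layer checks each step of the run. The second layer checks the certificate against the digits of $\theta$ and compresses the query into one real number. The third layer evaluates the table at that number. If a check fails or the query is absent from the table, the transformer outputs a symbol outside $\Sigma$.

*Remark* 4.3. Greedy decoding produces $y_1\cdots y_k$ from $\mathcal P\oplus x$ without ties exactly when $\mathcal P$ is perfect for $\{(x\oplus y_1\cdots y_{i-1},y_i)\}_{i\le k}$. So Theorem 4.2 also describes the solvable datasets with sequence labels, an extension asked for in TUPE.

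### 4.2 Length of perfect prompts

**Theorem 4.4.** *The transformer $\mathcal F_\theta$ can be chosen so that the following also hold.*

*(a) For every transformer $\mathcal F$, the family $\mathrm{Yes}(\mathcal F)$ has a verifier with*
$$\mathrm{time}(S)\le(\|S\|+\mathrm{cost}_{\mathcal F}(S))^{O(1)}.$$
*The verifier is uniform if $\mathcal F$ is rational.*

*(b) For every admissible $\mathcal D$ and every verifier for $\mathcal D$, there is a $\theta\in[0,1]$ with $\mathrm{Yes}(\mathcal F_\theta)=\mathcal D$ and*
$$\mathrm{cost}_{\mathcal F_\theta}(S)\le(\|S\|+\mathrm{time}(S))^{O(1)}\qquad(S\in\mathcal D).$$
*The number $\theta$ is rational if the verifier is uniform. For this $\theta$, every perfect prompt $\mathcal P$ has margins at least $2^{-\mathrm{len}(\mathcal P)^{O(1)}}$, and the largest logit is unique on every input ending in $\Sigma$.*

**Proof Idea.** For (a), guess the prompt and evaluate the transformer approximately.

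The difficulty in (b) is that a counter machine running for polynomially many steps has only logarithmic memory, so it cannot store a certificate. We turn the whole verification into one linear equation in guessed bits, with exponentially large coefficients. By Chinese remaindering, each coefficient, after a common scaling, is a short sum of fractions with small denominators. The machine produces these fractions one at a time, and attention adds them exactly. A transcendence measure for $e$ shows that a table with polynomially many bits separates all short queries.

**Corollary 4.5.** *A family equals $\mathrm{Yes}(\mathcal F)$ for a rational transformer with $\mathrm{cost}_{\mathcal F}(S)\le\|S\|^{O(1)}$ on all its members if and only if it is admissible and in NP. For real parameters, the same holds with NP/poly in place of NP.*

### 4.3 Complexity of PPP for a fixed transformer

**Corollary 4.6.** *Let $A\subset\{0,1\}^*$ be r.e., nonempty, and different from $\{0,1\}^*$. There is a rational $\theta$ such that $A$ and $\mathrm{Yes}(\mathcal F_\theta)$ reduce to each other by polynomial-time many-one reductions. For any $r\ge1$, the reduction from $A$ can be made to output datasets with $r$ pairs, whose best accuracy over all prompts is $1$ on members of $A$ and $0$ on nonmembers.*

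On datasets over $\Sigma$, prompting a fixed transformer can therefore be NP-complete, PSPACE-complete or EXP-complete. If $\mathrm P\ne\mathrm{NP}$, it can also be NP-intermediate, by the theorem of Ladner (1975).

*Remark* 4.7. Taking $A$ to be 3-SAT gives the hardness statement of TUPE with one fixed transformer and one query. Taking $A$ to be the halting problem shows that PPP, as defined there with unbounded prompts, is not in NP. Corollary 4.5 gives the exact relation between prompts and NP.

## 5 Depth of the Transformer

Let $\mathcal X_m$ be the set of binary sentences of length $2m$ that contain $m$ ones and end in $0$.

**Theorem 5.1.** *For every transformer $\mathcal F$ with at most two layers, there is a constant $C_{\mathcal F}$ with the following property. Every subset of $\mathcal X_m$ with more than $C_{\mathcal F}m^2$ elements has a labeling by $\{0,1\}$ for which no perfect prompt of any length exists.*

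**Proof Idea.** All queries in $\mathcal X_m$ give the same last row after the first layer. The prompt therefore reaches the output through a bounded number of real values, and a VC dimension bound applies.

The size of $\mathcal X_m$ is exponential in $m$. Hence no two-layer transformer realizes the family of all consistent datasets, although this family is admissible and decidable in polynomial time. The depth in Theorems 4.2 and 4.4 is thus optimal, even if the whole transformer may depend on the family.

## 6 Conclusion

For a fixed transformer, the existence of perfect prompts is constrained only by three elementary rules and, when the weights are rational, by enumerability. The cost of prompts corresponds to nondeterministic time, and three layers are necessary and sufficient to realize every possibility.

**Limitation and future work.** The characterization concerns datasets over $\Sigma$, while the prompts use finitely many auxiliary symbols. The hardness results carry over to datasets over all of $\Gamma$, but we do not characterize the case $\Gamma=\Sigma$. Our margins are exponentially small, so the results concern exact or polynomial-precision arithmetic. We have not optimized the polynomial in Theorem 4.4, and we make no claim about which families arise from trained weights.

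## A Notations and Preliminary Results

We use four known facts.

**Fact A.1** (Nesterenko and Waldschmidt, 1996, Theorem 4). *Let $P$ be a nonzero integer polynomial of degree at most $d$, the absolute values of whose coefficients sum to at most $H$, where $H\ge3$. Then $|P(e)|\ge\exp(-1.3\cdot10^5d^2(\log H+d))$.*

**Fact A.2** (the tableau construction; Arora and Barak, 2009, Chapter 6). *A polynomial-time function whose output length depends only on its input length is computed by polynomial-size circuits that can be generated in logarithmic space. The circuits may be taken to consist of NAND gates.*

**Fact A.3** (see Fischer et al., 1968). *A Turing machine using space $O(\log B)$ and time $\mathrm{poly}(B)$, on unary inputs of length at most $B$, can be simulated step by step by a counter machine in $\mathrm{poly}(B)$ steps, with the inputs held in counters.*

Indeed, each half of a work tape is stored as an integer of value $\mathrm{poly}(B)$, and a head move multiplies or divides such integers by a constant.

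**Fact A.4** (Anthony and Bartlett, 1999, Theorem 8.14, based on Karpinski and Macintyre, 1997). *Suppose a Boolean function $\phi(\eta,x)$, with $\eta\in\mathbb R^p$, is computed by an algorithm using at most $T$ arithmetic operations, exponentials and comparisons of real numbers. Then $\{\phi(\eta,\cdot)\}_\eta$ has VC dimension $O(p^2T^2)$.*

**A universal verifier.** Fix a nondeterministic machine $\mathcal U$ with binary choices. It reads a self-delimiting description $\langle\mathcal M\rangle$ from the start of its advice, and simulates $\mathcal M$ with the remaining advice. Thus any verifier $(\mathcal M,\alpha')$ can be replaced by $(\mathcal U,\alpha)$, where $\alpha=\langle\mathcal M\rangle\alpha'$, with polynomial overhead. If the original verifier is uniform, then $\alpha$ has finitely many ones.

A *witness of size $B$* is a triple $(S,a,\pi)$ with $\|S\|\le B$ and $a,\pi\in\{0,1\}^B$, such that $\mathcal U$ accepts $S$ within $B$ steps when its advice begins with $a$ and its choices are $\pi$. Only the first $B$ advice bits can be read in this time.

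## B Proof of Theorem 4.4

Sections B.1–B.5 construct $\mathcal F_\theta$. The construction depends only on $\Sigma$ and $\mathcal U$.

For integers $B\ge|\Sigma|$ and $1\le c\le B$, put
$$V=B^c,\qquad \tau=8V,\qquad n=\tau V .$$
The number $n$ will be the prompt length. In Sections B.1 and B.2, **all bounds $\mathrm{poly}(B)$ and $O(\log B)$ are uniform in $c$**. This allows us to choose $c$ afterwards.

### B.1 A lookup table

Fix a bijection $\nu:\Sigma\to\{1,\dots,|\Sigma|\}$. For $x=x_1\cdots x_m\in\Sigma^+$, define
$$h(x)=\frac1{n+m}\sum_{i=1}^m\frac{\nu(x_i)}{n+i-1+e},\qquad z(x)=\exp(h(x)/\tau).$$
Since $n\ge|\Sigma|$, we have $0<h(x)\le1$ and $1<z(x)<3$.

**Lemma B.1.** *Given $B$, $c$ and a dataset $S$ with $\|S\|\le B$, one can compute in time $\mathrm{poly}(B)$ integer polynomials $g_y$, $y\in\Sigma$, of degree at most $2B$, such that for all $x\in\Sigma^+$ with $\mathrm{len}(x)\le B$,*
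$$g_y(z(x))\ge1\ \text{ if }(x,y)\in S,\qquad g_y(z(x))\le-1\ \text{ otherwise}.$$

*Proof.* **Step 1. Separation.** Let $x\ne x'$ have lengths $m,m'\le B$. Read $\nu(x_i)$ as $0$ for $i>m$, and likewise for $x'$. Put
$$d_i=(n+m')\nu(x_i)-(n+m)\nu(x'_i),\qquad P(Z)=\sum_{i=1}^Bd_i\prod_{1\le l\le B,\ l\ne i}(n+l-1+Z).$$
Some $d_i$ is nonzero: take $i=\max(m,m')$ if $m\neq m'$, and a position where the sentences differ otherwise. For this $i$ we have $P(1-n-i)=d_i\prod_{l\ne i}(l-i)\ne0$, so $P\ne0$.

The absolute values of the coefficients of $P$ sum to at most $B|\Sigma|(n+B)^B$, and
$$h(x)-h(x')=\frac{P(e)}{(n+m)(n+m')\prod_{l=1}^B(n+l-1+e)}.$$
Also $|z(x)-z(x')|\ge|h(x)-h(x')|/\tau$ and $\log n=O(B\log B)$. By Fact A.1,
$$|z(x)-z(x')|\ge2^{-\lambda},\qquad\lambda=C_0B^5,$$
for a fixed positive integer $C_0$.

**Step 2. The polynomials.** Let $S_y=\{x:(x,y)\in S\}$ and $r=|S_y|\le B$. If $r=0$, set $g_y=-1$. Otherwise let $\mu=B(\lambda+3)$. For each $x\in S_y$, compute an integer $b_x$ with $|2^\mu z(x)-b_x|\le1$. This takes time $\mathrm{poly}(B)$ using the Taylor series of $\exp$. Put
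$$\psi(Z)=\prod_{x\in S_y}(2^\mu Z-b_x)^2,\qquad A=2^{2(r-1)(\mu+2)},\qquad g_y=2A-\psi .$$
If $x\in S_y$, then one factor of $\psi(z(x))$ is at most $1$ and each other factor is at most $2^{2(\mu+2)}$. So $\psi(z(x))\le A$.

If $x\notin S_y$, then
$$\psi(z(x))\ge(2^{\mu-\lambda}-1)^{2r}\ge2^{2r(\mu-\lambda-1)}\ge4A .$$
The last inequality is equivalent to $\mu\ge r(\lambda+3)-1$. Since $A\ge1$, the lemma follows. $\square$

### B.2 Verification by sums of small fractions

A *channel* is an element of $\Sigma$ or one of four new names $\mathrm E,\mathrm X,\mathrm Y,\mathrm I$. A *tag* is a pair $(\chi,k)$, where $\chi$ is a channel and $0\le k\le2B$, with $k=0$ unless $\chi\in\Sigma$.

We consider lists of tagged terms $\pm2^b\xi_i$, where $b\ge 0$, $\xi_0=1$, and $\xi_1,\xi_2,\dots$ are Boolean variables. Let $T_{\chi,k}(\xi)$ be the sum of the terms with tag $(\chi,k)$. For the four new channels we write $T_\chi=T_{\chi,0}$.

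**Lemma B.2.** *From $(1^B,1^c)$ one can generate such a list in space $O(\log B)$, with $\mathrm{poly}(B)$ variables and terms and with exponents $b\le\mathrm{poly}(B)$, so that the following hold.*

1. *$T_{\mathrm I}=1$ and $T_{\mathrm Y}=8^B$.*
2. *Every assignment $\xi$ with $T_{\mathrm E}(\xi)=0$ determines a witness $(S,a,\pi)$ of size $B$. With the polynomials of Lemma B.1 for $S$,*
$$T_{\mathrm X}(\xi)=\sum_{i=1}^Ba_i8^{B-i},\qquad\sum_kT_{y,k}(\xi)Z^k=g_y(Z)\quad(y\in\Sigma).$$
3. *Every witness of size $B$ arises in this way.*

*Proof.* Encode triples $(S,a,\pi)$ by bit strings of a common length $O(B)$, with $a$ in fixed positions. Given $B$, $c$ and such a string, a polynomial-time algorithm outputs a bit saying whether it is a witness. If it is, the algorithm also outputs the coefficients of the $g_y$, and otherwise it fills their places with zeros. Each coefficient is written as a difference of two nonnegative binary numbers of fixed polynomial length.

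Take the circuit given by Fact A.2, with $B$ and $c$ fixed. Introduce one variable for each input and each gate, and one slack variable for each gate. For bits $p,q,v$, we have $v=\mathrm{NAND}(p,q)$ exactly when
$$p+q+2v-\sigma-2=0$$
for some bit $\sigma$. Let $r_j$ be this left-hand side for gate $j\ge1$, and let $r_0$ be the acceptance bit minus $1$. Define $T_{\mathrm E}=\sum_{j\ge0}4^jr_j$.

Since $|r_j|\le3$, a nonzero $r_j$ is not divisible by $4$. Considering the least $j$ with $r_j\ne0$ shows that $T_{\mathrm E}=0$ exactly when all $r_j$ vanish. In that case the variables describe an accepting evaluation of the circuit, and every accepting evaluation extends to such an assignment.

Define $T_{\mathrm X}$ from the input bits $a_i$, and $T_{y,k}$ from the output bits, by their positional expansions. Put $T_{\mathrm I}=\xi_0$ and $T_{\mathrm Y}=2^{3B}\xi_0$. All these expressions are sums of terms $\pm2^b\xi_i$, which can be listed from the circuit in logarithmic space. $\square$

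**Lemma B.3.** *There are an integer $Q=Q(B,c)$ with $V\le Q\le2^{\mathrm{poly}(B)}$ and a nondeterministic machine using space $O(\log B)$ and time $\mathrm{poly}(B)$ with the following behavior. On input $(1^B,1^c)$, it guesses an arbitrary assignment $\xi$ and outputs records $(s,\chi,k,U)$. The integers $s$ exceed $B$ and strictly increase, the $U$ are integers, and $s,|U|\le\mathrm{poly}(B)$. For every tag,*
$$\sum_{\text{records with tag }(\chi,k)}\frac Us=\frac{T_{\chi,k}(\xi)}Q.\tag{1}$$

*Proof.* Let $L$ be the larger of $B^2$ and two plus the largest exponent in the list. Let $Q$ be the product of the first $L$ primes. These primes are $O(L\log L)$, so $V\le B^B\le2^L\le Q\le2^{\mathrm{poly}(B)}$.

For an exponent $b$ in the list and a prime $p\mid Q$, let $n_p\in[0,p)$ be the residue of $2^b(Q/p)^{-1}$ modulo $p$. It is computable in space $O(\log B)$ by running through the primes and multiplying modulo $p$. By the Chinese remainder theorem,
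$$\frac{2^b}Q=\sum_{p\mid Q}\frac{n_p}p-r$$
for an integer $r$. Since $0<2^b/Q\le1/4$, we have $0\le r<L$ and
$$r<\frac1{4L}\sum_{p\mid Q}\left\lceil\frac{4Ln_p}p\right\rceil\le r+\frac12 .$$
So $r$ is also computable in space $O(\log B)$. We have written $\pm2^b/Q$ as a sum of $L+1$ fractions $v/p$, allowing $p=1$, with $|v|,p\le\mathrm{poly}(B)$.

The machine treats $i=0,1,2,\dots$ in turn, guessing $\xi_i$ when $i\ge1$. If $\xi_i=1$, it regenerates the list and expands each term containing $\xi_i$, divided by $Q$, into these fractions. For a fraction $v/p$, it takes the least multiple $s$ of $p$ that exceeds $B$ and the previous value of $s$. It outputs $s$, the tag of the term, and $U=vs/p$. Earlier bits are never needed again, so logarithmic space suffices. Summing over the records gives (1). $\square$

### B.3 A counter machine with an exact schedule

A *counter machine* has finitely many states and finitely many integer counters, initially zero. It has an initial state $q_0$ and a different final state $q_f$, which no transition leaves. A transition has a source, a target, a guard and an update. The guard is a conjunction of affine inequalities with integer coefficients, tested before the update. The update adds a fixed integer vector to the counters. A *run* is a sequence of transitions executable from the initial configuration. It is *accepting* if it ends in $q_f$.

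**Lemma B.4.** *There are constants $c$ and $B_0\ge\max(c,|\Sigma|)$, and a counter machine with distinguished counters $\mathsf B,\mathsf K,\mathsf U_\chi$ and a distinguished set of emitting transitions, with the following properties. No transition has equal source and target, and emitting transitions do not change $\mathsf K$ or any $\mathsf U_\chi$. Moreover:*

1. *Each accepting run determines an integer $B\ge B_0$, the final value of $\mathsf B$, and an assignment $\xi$. Every such pair $(B,\xi)$ occurs.*
2. *The run has exactly $n-1$ transitions.*
3. *Its emitting transitions correspond one-to-one to the records of Lemma B.3 for $\xi$. The one for $(s,\chi,k,U)$ is transition number $s\tau-1$. At that moment $\mathsf K=ks$, $\mathsf U_\chi=U$, and $\mathsf U_{\chi'}=0$ for $\chi'\ne\chi$.*

*Proof.* By Fact A.3, counters can simulate the machine of Lemma B.3, and load $s$, $ks$ and the values $\mathsf U_\chi$ for every record, in at most $B^{c_0}$ steps in total. Here $c_0$ is independent of $c$, because $c\le B$ is an input. Enlarge $c_0$ so that also $s\le B^{c_0}$ for all records, and fix $c=c_0+1$. Then the simulation takes at most $V$ steps, and every $s$ is less than $V$.

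Add a clock $\mathsf C$, increased by every transition, and counters $\mathsf J,\mathsf Z$. An *advance* adds $1$ to $\mathsf J$ and $\tau=8V$ to $\mathsf Z$. It takes $2V+O(1)$ steps: count an auxiliary counter up to $V$ while adding $8$ to $\mathsf Z$, and then count it down.

To *meet* a target $s$, the machine advances until $\mathsf J=s$, idles for any number of steps, and takes a transition with guard $\mathsf C=\mathsf Z-2$. This transition necessarily has number $s\tau-1$. The program is as follows.

1. Increase $\mathsf B$ any number of times, test $\mathsf B\ge B_0$, and compute $V=B^c$ by repeated addition. This takes at most $C_1V$ steps, where $C_1$ depends only on $c$.
2. Run the simulation. After loading each record, meet its $s$ with an emitting transition.
3. Meet $V$ with a transition into $q_f$.

Every accepting run has properties (2) and (3). It remains to check that, for any $B\ge B_0$ and $\xi$, every target can be met in time.

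Let $s'<s$ be consecutive targets, with $s'=0$ at the start. Apart from idling, the work between them takes at most $V+(s-s')(2V+O(1))$ steps. At the start there are a further $C_1V\le sV$ steps, provided $B_0\ge C_1$. So the work is at most $(s-s')(4V+O(1))$. For large $B_0$ this is less than $(s-s')\tau-1$, and the remaining time is spent idling.

Finally, record the parity of the number of steps in the state, and merge the two copies of $q_f$. Then no transition has equal source and target. $\square$

### B.4 Checking a run by symbol frequencies

Let $\Delta$ be the set of transitions, and let $\Delta_f$ be those entering $q_f$. Put
$$\Gamma=\Sigma\sqcup\Delta\sqcup\{\triangleright\},\qquad\Gamma'=\Gamma\setminus\{\triangleright\}.$$
For $N\in\mathbb R^\Gamma$ and $A\subseteq\Gamma$, write $N(A)=\sum_{\gamma\in A}N(\gamma)$. Let $\mathrm{upd}(\delta)$ be the update of $\delta$, and put $\mathrm{val}(N)=\sum_\delta N(\delta)\mathrm{upd}(\delta)$. We denote its coordinates by $\mathsf B(N)$, $\mathsf K(N)$, and so on.

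For a word $w=w_1\cdots w_t$, let $N_j$ count the symbols of $w_1\cdots w_j$. Define a probability vector $f_j$ as follows.

- If $w_j\notin\Sigma$, then $f_j=N_j/j$.
- If $w_j\in\Sigma$, multiply the $\triangleright$ entry of $N_j$ by $e$, and normalize the result to have sum $1$.

Each symbol carries homogeneous linear *tests* on a vector $N$.

- **(T1)** For $\triangleright$: $N(\Gamma')\le0$.
- **(T2)** For every symbol in $\Gamma'$: $N(\triangleright)\le N(\Gamma')$.
- **(T3)** For $\delta\in\Delta$, with $\mathbf 1_q$ the unit vector of state $q$:
$$N(\triangleright)\mathbf 1_{q_0}+\sum_{\delta'}N(\delta')\big(\mathbf 1_{\mathrm{target}(\delta')}-\mathbf 1_{\mathrm{source}(\delta')}\big)=N(\triangleright)\mathbf 1_{\mathrm{target}(\delta)} .$$
In addition, each inequality $\langle g,\cdot\rangle+g_0\ge0$ in the guard of $\delta$ gives the test
$$\langle g,\mathrm{val}(N)-N(\triangleright)\mathrm{upd}(\delta)\rangle+g_0N(\triangleright)\ge0 .$$
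- **(T4)** For $\delta\in\Delta_f$: $N(\Delta_f)\le N(\triangleright)$.
- **(T5)** For every symbol in $\Sigma$: $N(\triangleright)\le3N(\Delta_f)$ and $N(\Sigma)\le\mathsf B(N)$.

Write each test as $\ell(N)\ge0$ by subtracting one side from the other, using two inequalities for an equation. Define
$$\mathrm{pen}_j=\sum_{\text{tests }\ell\text{ of }w_j}\mathrm{Relu}(-\ell(f_j)),\qquad\Lambda(w)=\sum_j\mathrm{pen}_j,\qquad\mathrm{cap}_j=\mathbf I(w_j\in\Delta_f)f_j(\triangleright).$$

**Lemma B.5.** *Suppose that $\Lambda(w)=0$ and that $w$ contains a symbol of $\Gamma'$. Then $w=\triangleright\oplus\rho\oplus x$ for a run $\rho$ and some $x\in\Sigma^*$. If $x$ is nonempty, then $\rho$ is accepting and $\mathrm{len}(x)\le B$, where $B$ is determined by $\rho$. Conversely, $\Lambda(\triangleright\oplus\rho\oplus x)=0$ whenever $\rho$ is accepting and $\mathrm{len}(x)\le B$.*

*Proof.* Let $j$ be the first position with $w_j\in\Gamma'$. The second test in (T5) excludes $w_j\in\Sigma$, so $w_j\in\Delta$. Test (T2) gives $j\le2$. If $j=1$, the equation in (T3) fails, since the source and target of $w_j$ differ. So $j=2$, and (T1) excludes any later $\triangleright$.

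Now $N_i(\triangleright)=1$ at every position $i$. Suppose the transitions before an occurrence of $\delta$ form a run. Then (T3) says exactly that this run ends in the source of $\delta$ and that its counters satisfy the guard. By induction, the transitions of $w$ form a run.

By (T5), a symbol of $\Sigma$ can occur only after the run has reached $q_f$, and no transition can follow. The second test in (T5) bounds $\mathrm{len}(x)$.

The converse follows from the same reading of the tests. At the positions of $x$, test (T2) and the first test in (T5) hold because $e<3\le n$. $\square$

An arbitrary prompt may break a test by a very small amount. The next lemma prevents it from gaining anything by doing so.

**Lemma B.6.** *If $\Lambda=\Lambda(w)>0$, then $\sum_j\mathrm{cap}_j\le16\Lambda$.*

*Proof.* Write $k_j=N_j(\triangleright)$, $o_j=N_j(\Gamma')$ and $k=k_t$. If $k=0$, all caps vanish. So let $k\ge1$.

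Suppose the $i$-th occurrence of a symbol of $\Delta_f$ is at position $j$, with $i\ge2k$. By (T4),
$$\mathrm{cap}_j=k_j/j\le(i-k_j)/j\le\mathrm{pen}_j .$$
These occurrences contribute at most $\Lambda$. We show that the first $2k-1$ occurrences contribute at most $15\Lambda$.

**Case 1: $k\ge2$.** Let $\Phi_j=\min(\lfloor k_j/2\rfloor,o_j)$. This quantity starts at $0$ and increases by at most $1$ per step.

- If it increases at a $\triangleright$, then $k_j$ is even and $k_j\le2o_j$. Test (T1) gives $\mathrm{pen}_j\ge1/3$.
- If it increases at another symbol, then $k_j\ge2o_j$, so $f_j(\triangleright)\ge2/3$. Test (T2) gives $\mathrm{pen}_j\ge1/3$.

Hence $\Phi_t\le3\Lambda$. Each cap is at most $1$, so the contribution is at most $\min(2k-1,o_t)\le5\Phi_t\le15\Lambda$.

**Case 2: $k=1$.** We may assume that a symbol of $\Delta_f$ occurs, for the first time at position $p$. Its contribution is at most $1/p$. Let $j$ be the first position with positive penalty.

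We claim that $j\le2p$. If $j>p$, apply Lemma B.5 to $w_1\cdots w_{j-1}$. Its run is accepting, so $p=n$ and $j\le n+B+1\le2p$.

If $w_j\notin\Sigma$, the penalty is a positive integer divided by $j$. If $w_j\in\Sigma$, a violated test has denominator at most $ej$, and its numerator is one of
$$o_j-ek_j,\qquad3N_j(\Delta_f)-ek_j,\qquad\mathsf B(N_j)-N_j(\Sigma).$$
Since $k_j\in\{0,1\}$, a negative numerator is at most $-(e-2)$. In both situations $\mathrm{pen}_j\ge1/(4j)\ge1/(8p)$. So the contribution is at most $8\Lambda$. $\square$

### B.5 Construction of $\mathcal F_\theta$

Embed each symbol as its unit vector, padded with zeros. Each sublayer below writes into fresh coordinates, so the residual connections preserve all earlier values. The embedding length is taken large enough for all these coordinates and all ReLU units.

**Layer 1.** The attention score from position $j$ to position $i\le j$ is $\mathbf I(w_j\in\Sigma)\,\mathbf I(w_i=\triangleright)$, which is bilinear in the embeddings. The value is the unit vector of $w_i$. The head therefore outputs $f_j$.

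For an integer linear form $\ell$, a set $A\subseteq\Gamma$, and an integer $C$ bounding the absolute values of the coefficients of $\ell$,
$$\mathbf I(w_j\in A)\,\mathrm{Relu}(\ell(f_j))=\mathrm{Relu}\big(\ell(f_j)-C(1-\mathbf I(w_j\in A))\big).$$
Using this identity and $v=\mathrm{Relu}(v)-\mathrm{Relu}(-v)$, the feedforward layer writes $\mathrm{pen}_j$, $\mathrm{cap}_j$, and the following values:

- $\mathrm{hash}_j=\nu(w_j)f_j(\Delta_f)$ if $w_j\in\Sigma$, and $0$ otherwise;
- $\kappa_j=\mathsf K(f_j)$ and $u_{j,\chi}=\mathsf U_\chi(f_j)$ if $w_j$ is emitting, and $0$ otherwise.

**Layer 2.** All scores are zero, so the head averages over the prefix. Denote averages by bars. The head writes
$$\overline{\mathrm{pen}},\quad\overline{\mathrm{cap}},\quad\overline{\mathrm{hash}},\quad\bar u_{\mathrm I},\quad\bar u_{\mathrm E},\quad\theta\bar u_{\mathrm Y}-\bar u_{\mathrm X}.$$
The only occurrence of $\theta$ is this one entry of the value matrix. The feedforward layer writes
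$$R=\min(\overline{\mathrm{cap}},\bar u_{\mathrm I})-17\,\overline{\mathrm{pen}}-2|\bar u_{\mathrm E}|-2|\theta\bar u_{\mathrm Y}-\bar u_{\mathrm X}| .$$
One ReLU layer suffices, since $\min(v,v')=v-\mathrm{Relu}(v-v')$ and $|v|=\mathrm{Relu}(v)+\mathrm{Relu}(-v)$.

**Layer 3.** The score is the product of $\overline{\mathrm{hash}}$ at the attending position and $\kappa_j$ at the attended position. The values are $(u_{j,y})_{y\in\Sigma}$. At the last position $t$ the head writes
$$G_y=\frac{\sum_{j\le t}\exp(\overline{\mathrm{hash}}\cdot\kappa_j)\,u_{j,y}}{\sum_{j\le t}\exp(\overline{\mathrm{hash}}\cdot\kappa_j)},$$
and the feedforward layer writes $\min(G_y,R)$.

**Output layer.** The logit of $y\in\Sigma$ is $\min(G_y,R)$. The logit of $\triangleright$ is $0$, and the logit of each transition is $-1$.

All parameters other than $\theta$ are integers.

Fix an advice string $\alpha$ and put $\theta=\sum_{i\ge1}\alpha_i8^{-i}$. We say that an accepting run *certifies* $S$ if its assignment satisfies $T_{\mathrm E}(\xi)=0$ and determines a witness $(S,a,\pi)$ with $a=\alpha_1\cdots\alpha_B$. A run certifies at most one dataset, and $(\mathcal U,\alpha)$ accepts that dataset.

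**Lemma B.7.** *Let $w$ end in a symbol of $\Sigma$, and let $y\in\Sigma$. If $w=\triangleright\oplus\rho\oplus x$, where $\rho$ certifies a dataset containing $(x,y)$, then*
$$\mathcal F_\theta(w)_y\ge\frac1{6n\tau Q}.$$
*In every other case, $\mathcal F_\theta(w)_y<0$.*

*Proof.* Let $t=\mathrm{len}(w)$. If $\Lambda(w)>0$, Lemma B.6 gives $R\le-\Lambda(w)/t<0$. Such a word is not of the stated form, by the converse in Lemma B.5, because every query in a certified dataset has length at most $B$.

So assume $\Lambda(w)=0$. By Lemma B.5, $w=\triangleright\oplus\rho\oplus x$ with $\rho$ accepting and $1\le\mathrm{len}(x)\le B$. In particular $t\le2n$.

**Part 1. The value of $R$.** By Lemma B.4, the record $(s,\chi,k,U)$ is emitted at position $j=s\tau$ of $w$. There we have
$$\kappa_j=k/\tau,\qquad u_{j,\chi}=U/(s\tau),$$
and the other channels are zero. By (1), $\bar u_\chi=T_\chi(\xi)/(t\tau Q)$ for $\chi\in\{\mathrm E,\mathrm X,\mathrm Y,\mathrm I\}$. Also $\overline{\mathrm{cap}}=1/(tn)\ge\bar u_{\mathrm I}$, because $Q\ge V$. Hence
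$$R=\frac{1-2|T_{\mathrm E}(\xi)|-2|8^B\theta-T_{\mathrm X}(\xi)|}{t\tau Q}.$$
The number $8^B\theta$ exceeds the integer $A_B=\sum_{i\le B}\alpha_i8^{B-i}$ by an amount in $[0,1/7]$. Both $T_{\mathrm E}(\xi)$ and $T_{\mathrm X}(\xi)$ are integers. So $R\ge5/(7t\tau Q)$ if $T_{\mathrm E}(\xi)=0$ and $T_{\mathrm X}(\xi)=A_B$, and $R<0$ otherwise. By Lemma B.2, the first alternative holds exactly when $\rho$ certifies a dataset.

**Part 2. The value of $G_y$.** Suppose $\rho$ certifies $S$. At position $n+i$ we have $f_{n+i}(\Delta_f)=1/(n+i-1+e)$, so $\overline{\mathrm{hash}}=h(x)$. By (1) and Lemma B.2, the numerator of $G_y$ is
$$\sum_kz(x)^k\,\frac{T_{y,k}(\xi)}{\tau Q}=\frac{g_y(z(x))}{\tau Q}.$$
The denominator lies in $(0,3t]$, since $h(x)\le1$ and $0\le\kappa_j\le2B/\tau\le1$. By Lemma B.1, $G_y\ge1/(3t\tau Q)$ if $(x,y)\in S$, and $G_y<0$ otherwise.

Combining the two parts with $t\le2n$ proves the lemma. $\square$

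### B.6 Proof of part (b)

Replace the given verifier by $(\mathcal U,\alpha)$, and let $\theta=\sum_i\alpha_i8^{-i}$. This number is rational if the original verifier is uniform. The empty dataset belongs to both $\mathcal D$ and $\mathrm{Yes}(\mathcal F_\theta)$, so we consider nonempty datasets.

Every certified dataset lies in $\mathcal D$ and is therefore consistent. By Lemma B.7, on an input ending in $\Sigma$, at most one logit in $\Sigma$ is positive and all the other logits in $\Sigma$ are negative. The largest logit is thus unique. When the logit of $y$ is positive, it equals the margin of $y$.

**Every member of $\mathcal D$ has a short prompt.** Let $S\in\mathcal D$. Let $B$ be the maximum of $B_0$, $\|S\|$ and the length of a shortest accepting computation of $(\mathcal U,\alpha)$ on $S$. There is a witness $(S,\alpha_1\cdots\alpha_B,\pi)$. By Lemmas B.2 and B.4, some run $\rho$ certifies $S$. The prompt $\triangleright\oplus\rho$ has length $n=8B^{2c}$. By Lemma B.7, all its margins are at least $1/(6n\tau Q)\ge2^{-\mathrm{poly}(B)}$. This gives the bound on the cost.

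**No other dataset has a perfect prompt.** Let $\mathcal P$ be perfect for $S$. For each $(x,y)\in S$, Lemma B.7 gives
$$\mathcal P\oplus x=\triangleright\oplus\rho\oplus x',$$
where $\rho$ certifies a dataset containing $(x',y)$. The sentence $x$ contains no transition. So $\mathcal P=\triangleright\oplus\rho\oplus u$ and $x'=u\oplus x$ for some $u\in\Sigma^*$.

This decomposition of $\mathcal P$ is unique, so $\rho$ and $u$ do not depend on $(x,y)$. Hence $u\oplus S$ is contained in the dataset certified by $\rho$, which belongs to $\mathcal D$. Conditions (2) and (3) of Definition 4.1 give $S\in\mathcal D$.

Finally, $\mathrm{len}(\mathcal P)\ge n>B$, so the margins of $\mathcal P$ are at least $2^{-\mathrm{len}(\mathcal P)^{O(1)}}$. $\square$

### B.7 Proof of part (a)

Each attention head outputs a convex combination of its values. By induction on the layers, all hidden entries and attention scores of $\mathcal F$ are bounded independently of the input (compare Lemma D.1 of TUPE). The bound can be chosen to hold for all parameters within distance $1$ of the true ones.

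On such bounded sets, each layer is Lipschitz in its input and its parameters, for the maximum norm. The Lipschitz constant does not depend on the input length $t$, because
$$\|\mathrm{softmax}(v)-\mathrm{softmax}(v')\|_1\le2\|v-v'\|_\infty .$$
Exponentials on a bounded interval can be evaluated in time polynomial in the number of bits. So the logits can be computed within $2^{-k}$ in time $\mathrm{poly}(t,k)$, using $O(k)$ bits of each parameter.

Store the interleaved binary expansions of the parameters in the advice. If the parameters are rational, store them in the machine instead. The verifier guesses $k$ and a prompt of length at most $k$, and computes all margins within $2^{-k-2}$. It accepts if all computed values are at least $2^{-k-1}$.

Acceptance implies that all true margins are positive. If $S\in\mathrm{Yes}(\mathcal F)$, the guess $k=\mathrm{cost}_{\mathcal F}(S)$ leads to acceptance within the stated time. $\square$

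## C Proofs of the Other Results in Section 4

### C.1 Proof of Theorem 4.2

Clearly (3) implies (1). Assume (1). The family contains the empty dataset. Two labels cannot both have positive margin on one input, so its members are consistent. A perfect prompt for $S$ is perfect for every subset of $S$. If $\mathcal P$ is perfect for $u\oplus S$, then $\mathcal P\oplus u$ is perfect for $S$. This proves (2). If $\mathcal F$ is rational, the family is r.e. by Theorem 4.4(a).

Every family has a verifier, and every r.e. family has a uniform one. So Theorem 4.4(b) shows that (2) implies (3) in both versions. $\square$

### C.2 Proof of Corollary 4.5

A family is in NP exactly when it has a uniform verifier with polynomial $\mathrm{time}(S)$, since longer computations can be cut off.

Likewise, it is in NP/poly exactly when it has a verifier with polynomial $\mathrm{time}(S)$. In one direction, such a verifier needs only a polynomial prefix of $\alpha$. In the other, let $\alpha$ be the concatenation of the polynomial advice strings for all input lengths.

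Now apply both parts of Theorem 4.4, and use Theorem 4.2 for the necessity of admissibility. $\square$

### C.3 Proof of Corollary 4.6

For $v=v_1\cdots v_k\in\{0,1\}^*$, let $\mathrm{code}(v)=11\oplus0v_1\oplus\cdots\oplus0v_k$. Reading pairs from the right shows that a sentence has at most one suffix of this form.

Let $D(S)$ be the set of $v$ such that some query of $S$ ends in $\mathrm{code}(v)$. Let $\mathcal D_A$ consist of the consistent datasets with $|D(S)|\le1$ and $D(S)\subseteq A$. This family is r.e. It is admissible, because taking a subset or deleting a common prefix preserves consistency and can only shrink $D(S)$. By Theorem 4.4(b), $\mathcal D_A=\mathrm{Yes}(\mathcal F_\theta)$ for a rational $\theta$.

To reduce $\mathcal D_A$ to $A$, send $S$ to a fixed nonmember of $A$ if $S$ is inconsistent or $|D(S)|>1$. Otherwise send it to a fixed member of $A$ if $D(S)=\emptyset$, and to $v$ if $D(S)=\{v\}$.

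In the other direction, send $v$ to $\{(0^i\oplus\mathrm{code}(v),0):1\le i\le r\}$. If $v\in A$, this dataset has a perfect prompt. If $v\notin A$, none of its one-element subsets belongs to $\mathcal D_A$, so no prompt answers any of its queries correctly. $\square$

## D Proof of Theorem 5.1

By adding layers with zero weights, we may assume that $\mathcal F$ has exactly two layers. Constants in this proof depend on $\mathcal F$.

Let $v_\gamma$ be the embedding of $\gamma$. At a position with symbol $\sigma$ and prefix count vector $N$, a head of the first layer outputs
$$\frac{\sum_\gamma N(\gamma)\exp(v_\sigma W_QW_Kv_\gamma^\top)\,v_\gamma W_V}{\sum_\gamma N(\gamma)\exp(v_\sigma W_QW_Kv_\gamma^\top)} .$$
So the row after the first layer depends only on $(\sigma,N)$, and it can be computed with $O(1)$ of the operations allowed in Fact A.4.

Fix a prompt $\mathcal P$. All $x\in\mathcal X_m$ have the same counts and the same last symbol. Hence the last first-layer row $q$ of $\mathcal P\oplus x$ does not depend on $x$. By causality, neither do the first-layer rows $r_j$ at the prompt positions. For each head $i$ of the second layer, define
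$$A_i=\sum_{j\le\mathrm{len}(\mathcal P)}\exp(qW_Q^iW_K^ir_j^\top)\,r_jW_V^i,\qquad D_i=\sum_{j\le\mathrm{len}(\mathcal P)}\exp(qW_Q^iW_K^ir_j^\top).$$
Let $\eta(\mathcal P)$ list the parameters of $\mathcal F$, the count vector of $\mathcal P$, and all $A_i$ and $D_i$. It has $O(1)$ real coordinates, however long $\mathcal P$ is.

Given $\eta(\mathcal P)$ and $x$, compute the first-layer rows at the $2m$ query positions. Add their contributions to $A_i$ and $D_i$, divide, and apply the last feedforward layer and the output layer. This decides, in $O(m)$ operations, whether the label $1$ has positive margin on $\mathcal P\oplus x$.

By Fact A.4, the resulting predicates on $\mathcal X_m$ form a class of VC dimension at most $C_{\mathcal F}m^2$. If every binary labeling of a subset of $\mathcal X_m$ has a perfect prompt, then this class shatters the subset. Such a subset therefore has at most $C_{\mathcal F}m^2$ elements. $\square$
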